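\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\opt}{\mathcal{V}^*}
\newcommand{\one}{\mathbf{1}}

\title{Generalization Without Mixing for Lipschitz Regularized Networks:\\ Sharp Bounds for One Output, Impossibility for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with Lipschitz constant $L$ and $D\ge2$ inputs is fitted to $T$ rounds of a time series by minimizing a convex Lipschitz loss, and then predicts the next round. We prove that for every stationary process, and every minimizer, the expected excess loss is at most three times the approximation error plus a term of order $(L^D/T)^{1/(D+1)}$, up to a logarithm. No mixing, ergodicity or bounded memory is assumed. The constant $3$ and the exponent $1/(D+1)$ are both optimal, and we determine exactly which regularization schedules are universal.

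These results concern scalar predictions, and they cannot be extended. For networks with two outputs, regularized in the maximum norm, no schedule is universal.
\end{abstract}

\section{Introduction}

The usual way to forecast with a neural network is to fit it to the past and apply it to the present. Uziel~\cite{Uziel} studied this procedure under a growing bound on the Lipschitz constant, aiming at the optimal average loss $\opt$ of Algoet~\cite{Algoet}. His theorem assumes exponential $\beta$-mixing and a known bound on the memory, and it measures the loss of the network on the rounds used to train it. He asked whether networks reach $\opt$ for general stationary ergodic processes, and what can be said without stationarity.

Other strategies are known to reach $\opt$. They aggregate many local experts \cite{GLU,Biau} or run a no-regret algorithm \cite{GB,Hanneke}. The loss at a single round can be controlled too, by quantized frequency estimates \cite{MYA}, or by averaging an online algorithm over its starting times \cite{JKW,HJW}. Such averaging yields finite-sample bounds without mixing. None of these arguments applies to the empirical minimizer, which can have linear regret.

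Existing guarantees for the empirical minimizer restrict the process. They assume mixing \cite{Meir,Hang}, or a well-specified square loss together with hypercontractivity \cite{ZT} or smoothness of the conditional laws \cite{BRS}. For ergodic data, Steinwart, Hush and Scovel~\cite{SHS} prove consistency of regularized minimizers with a schedule that depends on the unknown process. When the test point is an independent draw from the stationary law, Nobel~\cite{Nobel} showed that no method works for all ergodic processes.

A forecaster, however, is tested on the next round of the same trajectory. We show that for this test the unmodified procedure of \cite{Uziel} needs stationarity alone. Let $\cE_T$ be the expected loss at round $T+1$ minus $\opt$, and let $\cA$ be the same quantity for the best $L$-Lipschitz function. For scalar predictions we prove
\[
\cE_T\le 3\cA+164\left(\frac{1+\log(1+2T/L^D)}{T/L^D}\right)^{1/(D+1)} .
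\]
For independent examples and $D\ge3$, the classical bound has constant $1$ and exponent $1/D$ \cite{vLB}. We show that $3$ and $1/(D+1)$ cannot be improved, so the price of arbitrary dependence is a factor of three and one extra dimension. A cumulative version of the bound holds for every process, stationary or not. We also obtain a necessary and sufficient condition for a schedule to be universal.

The question in \cite{Uziel} allows vector predictions, and there the answer is negative. For two outputs and the maximum norm we construct a convex loss with the following property. For each schedule that is universal in the scalar case, there is a perfectly predictable ergodic process on which every empirical minimizer fails.

Section~\ref{sec:setting} describes the prediction game. Section~\ref{sec:tools} presents the strategy and the method that replaces blocking. Section~\ref{sec:main} proves the scalar results, and Section~\ref{sec:vector} proves the impossibility result.

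\section{Nonparametric Online Learning}\label{sec:setting}

Observations lie in $\cX=[0,1]^n$ and predictions in a compact convex set $\cY$. Until Section~\ref{sec:vector}, $\cY=[0,1]$. All spaces carry the maximum norm. A \emph{loss} is a continuous function $u:\cY\times\cX\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument. At round $t$ the player predicts $y_t$, observes $X_t$, and pays $u(y_t,X_t)$.

Let $(X_t)_{t\in\mathbb Z}$ be a process and $\cF_t=\sigma(X_s:s\le t)$. Using regular conditional distributions, define
\[
R_t(y)=\E[u(y,X_t)\mid\cF_{t-1}],\qquad r_t(y)=R_t(y)-\min R_t .
\]
The function $r_t$ is convex and $1$-Lipschitz, with values in $[0,1]$. For a stationary process put $\opt=\E\min R_0$. Algoet~\cite{Algoet} proved that if the process is also ergodic, the lower limit of the average loss of any strategy is almost surely at least $\opt$.

\begin{defn}
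For a memory $d\ge1$, let $D=nd$ and let $Z_t=(X_{t-d},\dots,X_{t-1})\in[0,1]^D$ be the \emph{context} of round $t$. For $L\ge1$, let $\cL=\cL_{d,L}$ be the class of $L$-Lipschitz maps $[0,1]^D\to\cY$. The \emph{approximation error} for a stationary process is
\[
\cA(d,L)=\inf_{g\in\cL}\E u(g(Z_0),X_0)-\opt=\inf_{g\in\cL}\E r_0(g(Z_0)).
\]
\end{defn}

Write $\varphi_s(f)=u(f(Z_s),X_s)$. Throughout, $f_T$ denotes an $\cF_T$-measurable minimizer of $\sum_{s=1}^T\varphi_s$ over $\cL$. Its excess loss is
\[
\cE_T=\E u(f_T(Z_{T+1}),X_{T+1})-\opt=\E r_{T+1}(f_T(Z_{T+1})).
\]
A \emph{schedule} is a deterministic sequence $(d_T,L_T)$ giving the parameters used for $f_T$.

\begin{defn}
A schedule is \emph{universal} if $\cE_T\to0$ for every loss, every stationary ergodic process and every choice of minimizers.
\end{defn}

For a universal schedule, the average online loss converges to $\opt$ in $L^1$. Indeed, $u(y_t,X_t)$ is the sum of $r_t(y_t)$, a bounded martingale difference, and the stationary ergodic sequence $\min R_t$.

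\section{The Strategy and Its Envelopes}\label{sec:tools}

\subsection{Lipschitz regularization in neural networks}

Suppose that values $y_s\in[0,1]$ at points $z_1,\dots,z_T$ satisfy the Lipschitz constraints. McShane's formula \cite{McShane}
\begin{equation}\label{eq:mcshane}
z\mapsto\min\Big\{1,\ \min_s\big(y_s+L\norm{z-z_s}\big)\Big\}
\end{equation}
extends them to a member of $\cL$. This function is a ReLU network with $O(TD)$ units and depth $O(\log(TD))$. Hence, in any architecture that contains these networks, a minimizer among the networks belonging to $\cL$ is a minimizer over all of $\cL$. As in \cite{Uziel}, we assume that training finds a minimizer, and we make no assumption about which one.

The property of $\cL$ that drives our proof is that it is closed under the pointwise maximum $\vee$ and minimum $\wedge$. Since $\varphi_s$ depends on a single value of its argument,
\begin{equation}\label{eq:modular}
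\varphi_s(f\vee h)+\varphi_s(f\wedge h)=\varphi_s(f)+\varphi_s(h).
\end{equation}

\subsection{The envelope method}

Successive minimizers may oscillate, so we study the maximum of all the future ones, which moves in one direction only. The use of \eqref{eq:modular} is standard in lattice optimization \cite{Topkis}, and the telescoping below resembles the be-the-leader lemma \cite{CL}.

Fix integers $M\ge0$, $N\ge1$ and $1-M\le a_1\le\dots\le a_N\le1$. For $1\le t\le N$, let $\hat f_t$ minimize $\sum_{s=a_t}^{t-1}\varphi_s$ over $\cL$. This covers both growing and sliding training windows. Given $g\in\cL$, define
\[
G_{N+1}=g,\qquad G_t=\hat f_t\vee G_{t+1}\quad(1\le t\le N).
\]
For $1-M\le s\le N$, put
\[
b_s=\#\{t:a_t\le s\},\qquad U_s=G_{\max(s,0)+1},\qquad W_s=G_{b_s+1}.
\]
Both $(U_s)$ and $(W_s)$ are nonincreasing sequences in $\cL$, and $U_s\ge W_s\ge g$. For $s\ge1$ we have $U_s=G_{s+1}$ and $W_s=g$.

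\begin{lemma}\label{lem:envelope}
For every sequence of observations,
\[
\sum_{s=1-M}^N\varphi_s(U_s)\le\sum_{s=1-M}^N\varphi_s(W_s).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:modular} and the optimality of $\hat f_t$,
\[
\sum_{s=a_t}^{t-1}\big[\varphi_s(G_t)-\varphi_s(G_{t+1})\big]
=\sum_{s=a_t}^{t-1}\big[\varphi_s(\hat f_t)-\varphi_s(\hat f_t\wedge G_{t+1})\big]\le0 .
\]
Sum over $t$. The index $s$ occurs exactly when $\max(s,0)<t\le b_s$, so its terms telescope to $\varphi_s(U_s)-\varphi_s(W_s)$.
\end{proof}

The envelopes depend on the future. To pass from losses to conditional risks, we therefore need a deviation bound that is uniform over monotone sequences. We use chaining with offset martingales, in the spirit of \cite{RS}. Define
\[
\Lambda(S)=1+\log(1+2S/L^D),\qquad \rho(S)=\left(\frac{L^D\Lambda(S)}{S}\right)^{1/(D+1)},
\]
and note that $\rho$ is decreasing. Let
\[
m_s(y)=u(y,X_s)-u(0,X_s)-R_s(y)+R_s(0).
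\]
A sequence in $\cL$ is \emph{monotone} if it is pointwise nonincreasing or pointwise nondecreasing.

\begin{lemma}\label{lem:noise}
Let $D\ge2$, $S=M+N$ and $\rho=\rho(S)\le1/2$.
\begin{enumerate}
\item[(i)] Let $\Xi$ be the supremum of $\big|\sum_{s=1-M}^N m_s(h_s(Z_s))\big|$ over all monotone sequences $(h_s)$ in $\cL$. For every process, $\E\Xi\le18\rho S$.
\item[(ii)] Every monotone sequence satisfies $\sum_{s=1}^N|h_s(Z_s)-h_{s+1}(Z_s)|\le5\rho S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(S)$, and choose $J\ge0$ with $2^{J+1}\le1/\rho<2^{J+2}$. Take nested partitions $\Pi_j$ of $[0,1]^D$ into $K_j=(2^j\lceil L\rceil)^D$ equal cubes, so that $L^D\le K_j\le(2^{j+1}L)^D$. For $h\in\cL$, let $h^j(z)$ be the infimum of $h$ on the cube of $\Pi_j$ containing $z$, and let $h^{-1}=0$. Then
\[
0\le h-h^j\le2^{-j},\qquad 0\le h^j-h^{j-1}\le2^{1-j}\qquad(j\ge0).
\]

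For (ii), replacing $h_s$ by $h_s^J$ costs at most $2^{-J}S\le4\rho S$. On each cube the sequence $h^J_s$ has total variation at most one. The remaining sum is thus at most $K_J\le(L/\rho)^D=\rho S/\Lambda\le\rho S$.

For (i), let $u'$ be the right derivative in the first argument and set
\[
\xi_s(v)=u'(v,X_s)-\E[u'(v,X_s)\mid\cF_{s-1}].
\]
Then $m_s(y)=\int_0^y\xi_s(v)\,dv$ and $|\xi_s|\le2$. Replacing $h_s$ by $h_s^J$ costs at most $2^{1-J}S\le8\rho S$. It remains to bound, for $0\le j\le J$, the increments
\begin{equation}\label{eq:level}
\sum_s\int_{h_s^{j-1}(Z_s)}^{h_s^j(Z_s)}\xi_s(v)\,dv
=\sum_{c\in\Pi_j}\int_0^1\sum_{s\in I(c,v)}\one\{Z_s\in c\}\xi_s(v)\,dv .
\end{equation}
Here $I(c,v)=\{s:h_s^{j-1}\le v<h_s^j\text{ on }c\}$, which is an interval of integers by monotonicity.

For $\lambda>0$ define
\[
\Gamma(c,v)=\max_I\Big(\Big|\sum_{s\in I}\one\{Z_s\in c\}\xi_s(v)\Big|-\frac\lambda2\sum_{s\in I}\one\{Z_s\in c\}\Big),
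\]
where $I$ ranges over the subintervals of $[1-M,N]$, including the empty one. The event $\{Z_s\in c\}$ belongs to $\cF_{s-1}$, and Hoeffding's lemma gives $\E[e^{\pm\lambda\xi_s(v)}\mid\cF_{s-1}]\le e^{\lambda^2/2}$. We may assume that a nonempty $I$ begins with a visit to $c$. Apply Ville's inequality for each starting round and each sign. With $p_c=\sum_s\Prob(Z_s\in c)$, this gives
\[
\Prob(\Gamma(c,v)>x)\le2p_ce^{-\lambda x},\qquad\text{so}\qquad
\E\Gamma(c,v)\le\frac{1+\log(1+2p_c)}\lambda .
\]
Since $\sum_cp_c=S$ and $K_j\ge L^D$, concavity yields $\sum_c\E\Gamma(c,v)\le K_j\Lambda/\lambda$.

For every monotone sequence, the absolute value of \eqref{eq:level} is at most $\sum_c\int_0^1\Gamma(c,v)\,dv+\lambda2^{-j}S$. With the best $\lambda$, the expectation of this bound is at most
\[
2\sqrt{2^{-j}SK_j\Lambda}\le2\sqrt2\,\rho S\,(2^{j+1}\rho)^{(D-1)/2}\le2\sqrt2\,\rho S\,2^{-(J-j)/2}.
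\]
The sum over $j\le J$ is less than $10\rho S$.
\end{proof}

\section{Universal Strategy}\label{sec:main}

We begin with a bound that assumes nothing about the process.

\begin{thm}\label{thm:any}
Let $D\ge2$, let $\hat f_t$ be measurable minimizers as in Section~\ref{sec:tools}, and let $S=M+N$. For every process,
\[
\E\sum_{t=1}^Nr_t(\hat f_t(Z_t))\le
\E\inf_{g\in\cL}\Big[2\sum_{t=1}^Nr_t(g(Z_t))+\sum_{t=1-M}^0r_t(g(Z_t))\Big]+82\,S\rho(S).
\]
\end{thm}

With $M=0$, the theorem says that retraining at every round incurs at most twice the cumulative excess risk of the best Lipschitz function, plus $o(N)$.

\begin{proof}
Since $r_t\le1$, we may assume $\rho=\rho(S)\le1/2$. Fix a realization and $g\in\cL$. For a function $h$, abbreviate $r_s(h(Z_s))$ to $r_s(h)$. Let $y_s^*$ minimize $r_s$, and put
\[
r_s^\uparrow(y)=r_s(y\vee y_s^*),\qquad r_s^\downarrow(y)=r_s(y\wedge y_s^*).
\]
These functions are nonnegative and sum to $r_s$. The first is nondecreasing and the second is nonincreasing.

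The difference $\varphi_s(h)-r_s(h)-m_s(h(Z_s))$ does not depend on $h$. Lemma~\ref{lem:envelope} therefore gives
\[
\sum_{s=1-M}^Nr_s(U_s)\le\sum_{s=1-M}^Nr_s(W_s)+2\Xi .
\]
For $s\le0$, the inequalities $U_s\ge W_s\ge g$ imply
\[
r_s(W_s)-r_s(U_s)\le r_s^\downarrow(W_s)\le r_s^\downarrow(g).
\]
For $s\ge1$, we have $W_s=g$ and
\[
r_s^\uparrow(\hat f_s)\le r_s(G_s)\le r_s(U_s)+G_s(Z_s)-G_{s+1}(Z_s).
\]
Combining these with Lemma~\ref{lem:noise}(ii),
\[
\sum_{s=1}^Nr_s^\uparrow(\hat f_s)\le\sum_{s=1}^Nr_s(g)+\sum_{s=1-M}^0r_s^\downarrow(g)+2\Xi+5\rho S .
\]
Exchanging $\vee$ and $\wedge$ gives the same inequality with $\uparrow$ and $\downarrow$ exchanged. Add the two inequalities, take the infimum over $g$, and apply Lemma~\ref{lem:noise}(i).
\end{proof}

We can now prove the generalization bound.

\begin{thm}\label{thm:main}
Let $D\ge2$. For every stationary process, every $T\ge1$ and every minimizer $f_T$,
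\[
\cE_T\le3\cA(d,L)+164\,\rho(T).
\]
\end{thm}

\begin{proof}
Write $f_T=\Phi(X_T,X_{T-1},\dots)$ and set $\hat f_t=\Phi(X_{t-1},X_{t-2},\dots)$ for $1\le t\le T$. Then $\hat f_t$ is a minimizer for the window with $a_t=t-T$. By stationarity, $\E r_t(\hat f_t(Z_t))=\cE_T$ for each $t$. Theorem~\ref{thm:any} with $M=N=T$ gives $T\cE_T\le3T\cA(d,L)+164\,T\rho(2T)$, and $\rho(2T)\le\rho(T)$.
\end{proof}

The bound is precise enough to identify all universal schedules. They need not be monotone or regular in any way.

\begin{thm}\label{thm:threshold}
A schedule is universal if and only if
\begin{equation}\label{eq:schedule}
L_T\to\infty,\qquad d_T\to\infty,\qquad L_T\,T^{-1/(nd_T)}\to0 .
\end{equation}
In that case $\cE_T\to0$ also for stationary processes that are not ergodic.
\end{thm}

\begin{proof}
Assume \eqref{eq:schedule}. The least minimizer $y^*$ of $R_0$ is $\cF_{-1}$-measurable. By martingale convergence and the density of Lipschitz functions in $L^1$, it is an $L^1$ limit of $[0,1]$-valued Lipschitz functions of finitely many past observations. As $r_0(y)\le|y-y^*|$, it follows that $\cA(d_T,L_T)\to0$. Put $D=nd_T$ and $\nu=T/L_T^D$, so that $\nu^{1/D}\to\infty$. For $\nu\ge1$ we have $1+\log(1+2\nu)\le3\sqrt\nu$, and hence $\rho(T)\le3(\nu^{1/D})^{-1/4}\to0$. Theorem~\ref{thm:main} gives $\cE_T\to0$.

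For the converse we treat the three conditions in turn. A scalar observation is understood to be repeated in all $n$ coordinates.

Suppose that $L_T\le L_0$ infinitely often. Let $b_t$ be independent fair bits, $\eta=1/(3L_0)$ and $X_t=(1-\eta)b_t+\eta b_{t+1}$. Take $u(y,x)=|y-\chi(x)|$, where $\chi$ is Lipschitz, zero on $[0,1/3]$ and one on $[2/3,1]$. Then $\chi(X_t)=b_t$ is determined by $X_{t-1}$, so $\opt=0$. The training objective depends only on $(b_s)_{s\le T}$, and we choose $f_T$ as a function of these bits. Changing $b_{T+1}$ moves the prediction by at most $1/3$, so $\cE_T\ge1/3$ whenever $L_T\le L_0$.

Suppose that $d_T\le d_0$ infinitely often. Take the absolute loss and a uniformly shifted binary sequence with a single $1$ in each period of length $d_0+3$. Again $\opt=0$. Distinct contexts are at distance one, so their values are unconstrained. In each period, the zero context is followed once by $1$ and at least twice by $0$. Thus $f_T(0)=0$ and $\cE_T\ge1/(d_0+3)$ for large $T$ with $d_T\le d_0$.

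Finally, suppose that $L_TT^{-1/D}\ge c>0$ infinitely often. Take independent uniform observations and $u(y,x)=y$. The function \eqref{eq:mcshane} with $z_s=Z_s$ and $y_s=0$ is a minimizer. Revealing the observations in $Z_{T+1}$ one at a time shows that $\Prob(\norm{Z_{T+1}-Z_s}\le\delta)\le(2\delta)^D$ for $s\le T$. A union bound with $\delta=T^{-1/D}/4$ gives $\cE_T\ge\frac12\min(1,c/4)$ along the subsequence.
\end{proof}

Neither the constant nor the exponent in Theorem~\ref{thm:main} can be improved.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For each $k\ge1$ there are $n\ge2$, $L\ge1$, $a>0$ and a loss with the following property. For arbitrarily large $T$, some stationary ergodic process and some minimizer in $\cL_{1,L}$ satisfy
\[
\cA(1,L)\le a,\qquad \cE_T\ge\frac{3k}{k+1}\,a .
\]
\item[(ii)] For all $n,d$ there is a loss such that, whenever $T\ge L^D$, some stationary ergodic process and some minimizer satisfy
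\[
\cA(d,L)=0,\qquad \cE_T\ge\frac{(L^D/T)^{1/(D+1)}}{16(d+1)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Consider the tree with vertices $H_0,\dots,H_k$ and $E_i,P_i$ for $0\le i<k$, in which $E_i$ is adjacent to $H_i$ and $H_{i+1}$, and $P_i$ is adjacent to $H_i$. Every finite metric space embeds isometrically in a maximum-norm space. So for suitable $n$ and $L$ we can place the vertices in $[0,1]^{n-1}$ at distances equal to the tree distances divided by $2L$, together with a point $*$ at distance at least $1/L$ from all of them.

Use the loss $|y-x^{(1)}|$. A \emph{move} at a vertex $z$ consists of the two observations $(0,z),(\ell,*)$, where $\ell=1$ at the vertices $H_i$ and $\ell=0$ elsewhere. All other observations equal $(0,*)$. Contexts containing $*$ can be fitted with zero loss without constraining the other values, so we ignore them.

Let $M$ be any positive integer, $w=4M$ and $T=(2k+1)w$. Form a sequence of period $(k+2)T$ with the following bursts, and shift it uniformly.
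\begin{itemize}
\item For $0\le i\le k$, the burst $\alpha_i$ lies in the $w$ rounds after round $i(T-w)$. It repeats the pair of moves $P_{i-1},H_i$ a total of $M$ times, with $P_{-1}$ omitted.
\item For $0\le i<k$, the burst $\beta_i$ lies in the $w$ rounds after round $i(T+w)+w$. It consists of $M$ moves at $E_i$.
\end{itemize}
The bursts occur in the order $\alpha_0,\beta_0,\alpha_1,\dots,\alpha_k$. During $\beta_i$ and $\alpha_{i+1}$, the preceding $T$ rounds contain all moves since the start of $\alpha_i$ and no earlier ones.

Two moves at adjacent vertices cost every member of $\cL$ at least $1/2$ in total. Let $g$ equal $1/2$ on the $H_i$ and $0$ on the other vertices. Let $h_i\in\cL$ equal $1$ on $H_i,H_{i+1}$, equal $1/2$ on $E_i,P_i$, and vanish on $P_{i-1}$.

After $j<M$ moves of $\beta_i$, the sample contains $j$ disjoint pairs of adjacent moves, and $h_i$ has training loss $j/2$. After $j<M$ repetitions in $\alpha_{i+1}$, it contains $M+j$ such pairs: $j$ of type $H_iP_i$, $j$ of type $H_{i+1}E_i$, and $M-j$ of type $H_iE_i$. Both $h_i$ and $g$ then have training loss $(M+j)/2$, and that of $g$ is unchanged by the next move at $P_i$.

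We may therefore choose the minimizer $h_i$ before every move at $E_i$ or $P_i$, and $g$ before every move at $H_{i+1}$. The past determines the next move, so this choice is admissible and $\opt=0$. The strategy loses at least $3kM/2$ per period, while $g$ loses $(k+1)M/2$. The claim follows with $a=(k+1)M/(2(k+2)T)$, which does not depend on $M$.

(ii) Let $u(y,x)=(y-2+2x^{(1)})_+$. The zero function has zero loss, so $\opt=\cA=0$. Use a uniformly shifted period of length $2(d+1)T$. For $1\le i\le2T$, mark round $(d+1)i$ and give its observation all coordinates $1-b_i/2$, where $b_i=\min(1,2-i/T)$. The loss at this round is $(y-b_i)_+$. All other observations are independent and uniform on $[0,1/2]^n$, and their losses vanish identically. The contexts of marked rounds are thus independent and uniform on $[0,1/2]^D$.

Formula \eqref{eq:mcshane}, applied to the marked rounds of the sample with $y_s$ replaced by $b_i$, defines a member of $\cL$ with zero training loss. Put $\delta=\frac14(L^D/T)^{1/(D+1)}\le\frac14$, and consider a marked round with $(1+\delta)T<i\le2T$. The prediction is below $b_i+\delta$ only if some $i'$ with $0<i-i'<\delta T$ has its context within $\delta/L$ of the current one. This has probability at most $\delta T(4\delta/L)^D=1/4$. Each period has at least $3T/4$ such rounds, so $\cE_T\ge9\delta/(32(d+1))$.
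\end{proof}

\section{No Universal Schedule for Two Outputs}\label{sec:vector}

Now let $\cY=[-1,1]^2$ and write $y=(p,q)$. Lipschitz maps into $\cY$ still extend from any subset, one coordinate at a time. We take $n=1$; for larger $n$, repeat the coordinate. Let $I_j=(2j/11,(2j+1)/11)$ for $0\le j\le5$, and define
\[
\begin{array}{c|cccccc}
x\in&I_0&I_1&I_2&I_3&I_4&I_5\\\hline
u(y,x)&(p+q)_+&1-p&1+p&1-q&1+q&(11x-10)(p+q)_+
\end{array}
\]
with linear interpolation in $x$ between the intervals. This function is nonnegative, Lipschitz, and convex in $y$. Halving it would restore the normalization of Section~\ref{sec:setting}; we omit this factor.

\begin{thm}\label{thm:vector}
Let $d_T\to\infty$, $L_T\to\infty$ and $d_T=O(\log T)$. For the loss above there is a stationary ergodic process with $\opt=0$ such that, for every choice of minimizers,
\[
\limsup_{T\to\infty}\cE_T\ge1/240 .
\]
Suppose also that the schedule is nondecreasing and that $d_{2T}-d_T$ and $L_{2T}/L_T$ are bounded. Then the process can be chosen so that, with positive probability, the average online loss does not converge to $\opt$.
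\end{thm}

The examples in the proof of Theorem~\ref{thm:threshold}, applied to the first output, show that \eqref{eq:schedule} remains necessary for universality. Since \eqref{eq:schedule} implies $d_T=O(\log T)$, \emph{no schedule is universal for two outputs}.

Following the leader among $N$ experts can cost $N$ times the loss of the best one \cite{CL}. We reproduce this effect along many paths that share their vertices, so that the cost of preparing the vertices is negligible. The paths come from a standard convexity construction of graphs with unique paths; see, for example, \cite{Hesse}. In this section a \emph{move} is a point together with a loss function on $\cY$.

\begin{lemma}\label{lem:gadget}
Let $Q\ge N\ge2$ be integers and $\kappa=\lceil\log_2(8N^7)\rceil$. There is a sequence of moves at points of $\{-1,0,1\}^{2\kappa}$ consisting of
\begin{itemize}
\item $QN^8$ \emph{test} moves, at previously visited points, with loss $(p+q)_+$;
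\item at most $57QN^7$ \emph{setup} moves, with losses among $1\pm p$, $1\pm q$, $(p+q)_+$ and $\theta_i(p+q)_+$ for $1\le i\le N$,
\end{itemize}
such that the following holds for all $0<\theta_1<\dots<\theta_N<1$ and $\lambda\in[2/3,5/6]$. At each test move, every minimizer of the previous losses among $\lambda$-Lipschitz maps into $\cY$ loses at least $1/3$.
\end{lemma}

\begin{proof}
Let $V=\{0,\dots,N\}\times\{1,\dots,2N^3\}^2$, so that $|V|\le8N^7$. For $x\in\{1,\dots,N^3\}^2$ and $a\in\{1,\dots,N\}$, call the directed path
\[
v_i=(i,\ x+i(a,a^2)),\qquad 0\le i\le N,
\]
a \emph{line}. The $N^7$ lines are edge-disjoint. In their union, each line is the only directed path between its endpoints, because $\sum a_i=Na$ and $\sum a_i^2=Na^2$ force all $a_i=a$.

Give the vertices distinct codes $\sigma_v\in\{-1,1\}^\kappa$, and define the points
\[
A_w=(0,\sigma_w),\qquad C_v=(\sigma_v,0),\qquad E_{vw}=(\sigma_v,\sigma_w).
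\]
The point $E_{vw}$ is at distance $1$ from $A_w$ and $C_v$, and at distance $2$ from every other $A_{w'}$ and $C_{v'}$.

Put $W=Q+1$. First, for each $v\in V$, play each of $(A_v,1-p)$, $(C_v,1-q)$ and $(E_{vv},(p+q)_+)$ a total of $W$ times. Then process the lines one at a time, as follows.
\begin{enumerate}
\item Play $(C_{v_0},1-q)$ and $(A_{v_N},1-p)$, each $W$ times.
\item Play $(E_{v_{i-1}v_i},\theta_i(p+q)_+)$ for $i=1,\dots,N$.
\item Make $Q$ passes of test moves through $E_{v_0v_1},\dots,E_{v_{N-1}v_N}$, in this order.
\item Play $(C_{v_0},1+q)$ and $(A_{v_N},1+p)$, each $W$ times. This cancels step 1 up to a constant.
\end{enumerate}
The number of setup moves is at most $3W|V|+(4W+N)N^7\le57QN^7$.

For a $\lambda$-Lipschitz map $(p,q)$, set $h=2-2\lambda\in[1/3,\lambda]$ and
\[
a_w=1-p(A_w),\qquad c_v=1-q(C_v),\qquad \ell_{vw}=\big(p(E_{vw})+q(E_{vw})\big)_+ .
\]
These numbers are nonnegative, and the Lipschitz condition gives $\ell_{vw}\ge h-a_w-c_v$. In particular $b_v:=a_v+c_v+\ell_{vv}-h\ge0$. Summing along the current line and using $a_v+c_v\le h+b_v$ at its interior vertices, we get
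\begin{equation}\label{eq:cut}
\sum_{v\in V}b_v+c_{v_0}+a_{v_N}+\sum_{i=1}^N\ell_{v_{i-1}v_i}\ge h .
\end{equation}
Just before a test move at the $j$th edge, the accumulated loss equals a constant plus
\begin{equation}\label{eq:objective}
W\Big(\sum_{v\in V}b_v+c_{v_0}+a_{v_N}\Big)+\sum_{i=1}^Nn_i\ell_{v_{i-1}v_i}+\sum_{vw\text{ on earlier lines}}n_{vw}\ell_{vw}.
\end{equation}
Here $n_{vw}\ge0$, and $n_i$ is $\theta_i+\one\{i<j\}$ plus the number of completed passes. Thus $n_j$ is positive and strictly smaller than $W$ and every other $n_i$. By \eqref{eq:cut}, the quantity \eqref{eq:objective} is at least $n_jh$, and equality forces $\ell_{v_{j-1}v_j}=h$.

It remains to show that equality is attained. Let $U$ be the set of vertices reachable from $v_0$ without using the $j$th edge. By uniqueness of the path, $v_j,v_N\notin U$, and the $j$th edge is the only edge leaving $U$. Put $a_w=h\one\{w\in U\}$ and $c_v=h\one\{v\notin U\}$, and define
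\[
p(z)=\max\Big\{-1,\ \max_w\big(1-a_w-\lambda\norm{z-A_w}\big)\Big\}.
\]
Define $q$ in the same way from $c_v$ and $C_v$. Since $h\le\lambda$, we have $p(A_w)=1-a_w$ and $p(E_{vw})=1-a_w-\lambda$, and likewise for $q$. Hence $\ell_{vw}=h\one\{v\in U,\ w\notin U\}$, every $b_v$ vanishes, and $c_{v_0}=a_{v_N}=0$. So \eqref{eq:objective} equals $n_jh$.
\end{proof}

We now embed these moves in a single process, at infinitely many scales. Multiscale constructions of this general kind are the usual source of ergodic counterexamples \cite{GMY,Nobel}.

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
We build words $x^{(k)}$ of lengths $P_k$, indexed from zero, with letters in $I=\bigcup_jI_j$. The word $x^{(0)}$ is a single letter of $I_0$. The word $x^{(k)}$ will be a concatenation of \emph{cells} of length $P_{k-1}$. All but a fraction $2^{-k-2}$ of them will be \emph{regular}, meaning equal to $x^{(k-1)}$ plus a constant in $[0,\eta_k]$.

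Choose $\eta_k>0$ so that $4\eta_k$ is smaller than the distance between any two distinct letters of $x^{(k-1)}$, and smaller than their distance to the complement of $I$. For $k\ge2$ also require $\eta_k\le\eta_{k-1}/2$. Regular cells then keep each letter in its interval, so at least $3/4$ of the letters of every $x^{(k)}$ lie in $I_0$.

\medskip\noindent\emph{Parameters of stage $k$.}
Put $P=P_{k-1}$ and $\gamma=\eta_k/20$. Take a large $T=T_k$ and a nonempty set $J_k\subset[T,2T]$ of sample sizes on which $d_t$ has a constant value $d$ and $L\le L_t\le5L/4$ for some $L$. In general we use $J_k=\{T\}$. Under the additional hypothesis of the theorem, the pigeonhole principle allows $|J_k|\ge c_0T$ with $c_0>0$ independent of $k$. Set
\[
s=P\Big\lfloor\frac d{2P}\Big\rfloor,\qquad B=16s,\qquad N=456\cdot2^{k+2}d,\qquad Q=\Big\lfloor\frac T{2BN^8}\Big\rfloor,
\]
and let $\kappa$ be as in Lemma~\ref{lem:gadget}. As $d,L\to\infty$ and $d=O(\log T)$, we can choose $T$ so large that
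\[
4d\le B\le8d,\qquad Q\ge N,\qquad 2\kappa P\le d,\qquad 4/L\le\gamma .
\]

\medskip\noindent\emph{The word $x^{(k)}$.}
Encode $z=(z_0,\dots,z_{2\kappa-1})\in\{-1,0,1\}^{2\kappa}$ by the block
\[
w^z_i=x^{(k-1)}_{i\bmod P}+\gamma\big(1+\lfloor i/s\rfloor\big)+\frac2{3L}\big(1+z_{\lfloor i/P\rfloor\bmod2\kappa}\big),\qquad0\le i<B .
\]
We call $1+\lfloor i/s\rfloor$ the \emph{clock}. The last term lies in $[0,\gamma/3]$, and all cells of $w^z$ are regular. Call a phase $i$ \emph{good} if $B/2\le i<B$ and $x^{(k-1)}_{i\bmod P}\in I_0$. There are at least $3B/8$ good phases.

For each setup loss, choose a \emph{special} letter that produces it, within $\eta_k$ of the left endpoint of the appropriate $I_j$. In $I_5$ we choose $N$ increasing letters, and these define $\theta_1,\dots,\theta_N$. Special letters are at distance more than $\eta_k$ from all letters of $x^{(k-1)}$ and of the blocks $w^z$.

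The word $x^{(k)}$ begins with an \emph{idle part}, made of copies of $x^{(k-1)}$, whose length is a multiple of $B$ in $[3T,4T]$. The \emph{active part} follows, and encodes the moves of Lemma~\ref{lem:gadget} in order.
\begin{itemize}
\item A test move at $z$ becomes the block $w^z$.
\item A setup move at $z$ becomes one block of length $B$ for each good phase $i$. This block agrees with $w^z$ at positions $i-d,\dots,i-1$ and carries the special letter of the move everywhere else.
\end{itemize}
There are at most $57QN^7B\le2^{-k-2}QN^8$ setup blocks, so the fraction of irregular cells is as required. The active part has length at most $2BQN^8\le T$, and so $P_k\le5T$. The test blocks have total length at least $T/4$. Call their good positions \emph{targets}. These form a fraction at least $3/160>1/60$ of the word.

\medskip\noindent\emph{The loss at a target.}
Add any constant $c\in[0,2\eta_{k+1}]$ to $x^{(k)}$. This preserves distances between contexts and keeps every letter in its interval. Its only effect on the losses is to shift the $\theta_i$, which remain increasing and in $(0,1)$. We claim that for $t\in J_k$, every minimizer trained on the $t$ rounds before a target loses at least $1/3$ at the target.

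These rounds and their contexts lie inside the word, and they include all earlier active rounds. Let $i$ be the phase of the target. Consider the active rounds at phase $i$ modulo $B$ whose contexts contain no special letter. There is exactly one such round for each move, and it carries the loss of that move. Because $d\ge2\kappa P$, the contexts for moves at $z$ and $z'$ are at distance exactly $\frac2{3L}\norm{z-z'}$.

Every other context in the sample is at distance at least $\gamma/2\ge2/L$ from these. This is clear if it contains a special letter. Letters with different clock values differ by at least $2\gamma/3$, where idle letters have clock value zero. This settles the contexts containing an idle letter. Any remaining context has a different phase. Since $d\ge2s$ consecutive clock values determine the phase, its clock differs in some coordinate.

As $\cY$ has diameter $2$, no Lipschitz constraint links the selected contexts to the others. By the extension property, any minimizer restricts to a minimizer for the earlier moves of Lemma~\ref{lem:gadget}, with $\lambda=2L_t/(3L)\in[2/3,5/6]$. The claim follows.

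\medskip\noindent\emph{The process.}
Extend each word periodically. Let $(\omega_k)$ have the Haar distribution on the odometer $\varprojlim\mathbb Z/P_k\mathbb Z$, and define
\[
X_t=\lim_{k\to\infty}x^{(k)}_{\omega_k+t}.
\]
By the Borel--Cantelli lemma, a given round almost surely lies in a regular cell at all large stages. So the limit exists and belongs to $I$. The process is a factor of the odometer, and is therefore stationary and ergodic. With probability tending to one, $|X_0-X_{-P_k}|\le2\eta_{k+1}$. Thus $X_0$ is almost surely a function of the past, and $\opt=\E\min_yu(y,X_0)=0$.

Fix $t\in J_k$. Round $t+1$ is a target of stage $k$ with probability at least $1/60$. The indices of its cells at later stages are uniform and independent of its position in $x^{(k)}$. With probability at least $3/4$ all these cells are regular, and then the whole period of stage $k$ containing the round equals $x^{(k)}+c$ for some $c\in[0,2\eta_{k+1}]$. Hence
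\[
\cE_t\ge\frac1{60}\cdot\frac34\cdot\frac13=\frac1{240}\qquad(t\in J_k).
\]
If $|J_k|\ge c_0T_k$, the expected average loss up to round $2T_k+1$ is bounded away from zero. The losses are bounded and nonnegative, so by the reverse Fatou lemma the upper limit of the average loss has positive expectation.
\end{proof}

\section{Conclusions}

With one output, a Lipschitz regularized empirical minimizer generalizes to the next round of every stationary process. Dependence costs a factor of three in the approximation error and one dimension in the rate, and \eqref{eq:schedule} describes all the schedules that reach $\opt$. With two outputs and the maximum norm, no schedule does so for every convex loss.

Several questions remain. Our positive results hold in expectation, and we have not characterized the schedules for which the average loss converges almost surely. We do not know whether the logarithm in Theorem~\ref{thm:main} is needed. Finally, Lemma~\ref{lem:gadget} uses the flat faces of the maximum norm, and the case of Euclidean regularization of vector outputs is not settled here.

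\end{document}
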